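# Complex block sizes and full replica symmetry breaking for directed polymers on a tree with integer energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw showed that the overlaps of a random energy model with integer energies are described by a Parisi matrix whose blocks have fluctuating complex sizes. They asked whether this persists for correlated energies and for full replica symmetry breaking. We prove that it does for directed polymers on a tree with bounded integer bond energies. The tree has $M$ layers whose freezing temperatures decrease from the root to the leaves, and the temperature lies below all of them. We obtain the limits of all the overlap moments. They depend on the depths of the layers only through $M$ phases, and they involve complex block sizes at every level. At low enough temperature, the law of the valley weights is singular with respect to every Parisi law. When $M\to\infty$ after the depth, with a continuous profile of freezing temperatures, the replica symmetry breaking is full and remains so down to zero temperature. In this limit we find the formula which replaces Parisi's once the phases are averaged.

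## 1. Introduction

Parisi's theory describes a mean field spin glass in terms of valleys. Given a threshold $Q$, two configurations lie in the same valley when their overlap exceeds $Q$. If $w_\alpha$ are the Gibbs weights of the valleys, the quantities

$$Y_{k_1,\dots,k_r}(Q)=\sum_{\alpha_1,\dots,\alpha_r\ \text{distinct}} w_{\alpha_1}^{k_1}\cdots w_{\alpha_r}^{k_r} \tag{1}$$

depend on the sample. The theory predicts that their law is fixed by one number $\mu$, the size of the blocks of the Parisi matrix [3]. For instance, with $\langle\cdot\rangle$ the disorder average,

$$\langle Y_k\rangle=\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)} .\tag{2}$$

We call this law the *Parisi law* of parameter $\mu\in(0,1)$. It is the Poisson–Dirichlet law of a random energy model (REM) whose levels form a Poisson process of density $e^{\mu\beta E}$ [4].

Derrida and Mottishaw [1,2] found how (2) changes when the density is a sum of exponentials. For integer energies, they obtained

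$$\langle Y_k\rangle=\sum_{p\in\mathbb Z}W_p\,\frac{\Gamma(k-\mu_p)}{\Gamma(k)\,\Gamma(1-\mu_p)},\qquad \mu_p=\frac{\beta_c+2\pi i p}{\beta}. \tag{3}$$

Their results concern independent energies and one step of replica symmetry breaking (RSB). The conclusion of [1] asks three questions. Does the same structure occur in more complex models, such as the directed polymer on a tree with integer bond energies? Do the delta peaks expected in the law of $Y_2$ at zero temperature leave a trace at positive temperature? Is the phenomenon present with full RSB?

We answer these questions for polymers on a layered tree, below the freezing temperatures of all the layers.

- Theorem 1 extends (3), together with the general formulas (45)–(49) of [1], to these correlated models, for any number of steps of RSB.
- Theorem 2 computes the phase-averaged Parisi function. It also shows that at low temperature neither a Parisi law nor a random real block size in $[0,1]$ describes the overlaps.
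- Theorem 3 treats the limit of infinitely many layers, taken after the thermodynamic limit, where the RSB is full.

Section 2 defines the model and reviews earlier work. Sections 3, 4 and 5 are devoted to the three theorems. The travelling wave estimates and the convergence of the valley weights are proved in the two appendices.

## 2. Short review of known results on the tree

### 2.1. The model

Consider a rooted tree in which each vertex has $K\ge2$ children. It is cut into $M$ consecutive layers, numbered from the root, of $N_1,\dots,N_M$ generations. The bonds carry independent energies, with law $\pi_j$ in layer $j$. The energy $E_\alpha$ of a vertex $\alpha$ is the sum of the bond energies between the root and $\alpha$. The partition function is $Z=\sum_{\text{leaves}}e^{-\beta E_\alpha}$.

Each $\pi_j$ is assumed *admissible*: its support is a finite subset of $\mathbb Z$ whose differences generate $\mathbb Z$, and its lowest point has probability less than $1/K$. There is then a unique pair $\beta_j>0$, $v_j\in\mathbb R$ such that

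$$K\sum_\epsilon\pi_j(\epsilon)e^{-\beta_j(\epsilon-v_j)}=1,\qquad \sum_\epsilon\pi_j(\epsilon)(\epsilon-v_j)e^{-\beta_j\epsilon}=0. \tag{4}$$

We assume throughout that

$$\beta_1<\beta_2<\dots<\beta_M<\beta=:\beta_{M+1}.$$

The case $M=1$ is the polymer of Derrida and Spohn [5].

The overlap of two paths is the average over the layers of the fraction of bonds which they share in each layer. We say that $Q$ *lies in layer $j$* if $j-1<MQ<j$. The valleys are then the subtrees rooted at a certain generation of that layer.

The *thermodynamic limit with phases* $\theta=(\theta_1,\dots,\theta_M)$ means that the $N_j$ tend to infinity with bounded ratios, and that

$$e_j:=v_jN_j+\frac{3}{2\beta_j}\log N_j=a_j+\theta_j+o(1),\qquad a_j\in\mathbb Z. \tag{5}$$

Every diverging sequence of sizes with bounded ratios has such a subsequence.

An overbar denotes the uniform average over $\theta\in[0,1]^M$. This is also an average over sizes. Choose the $N_j$ independently in $[N,Ne^{2\beta_j/3}]$ with weights proportional to $1/N_j$. The phases become uniform as $N\to\infty$, because $\sum N_j^{-1}e^{2\pi ipe_j}\to0$ for every integer $p\neq0$. This follows from a Riemann sum if $pv_j\in\mathbb Z$, and from a summation by parts otherwise.

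### 2.2. Continuous bond energies

For $M=1$ and non-lattice energies, Derrida and Spohn [5] predicted the Parisi law with $\mu=\beta_1/\beta$. This was proved through the work of Madaule [6], Barral, Rhodes and Vargas [7] and Mallein [8]. The ground state energy of layered trees was studied in [9], and the lowest levels for two non-lattice layers in [10]. For Gaussian hierarchical models, including those with a continuum of levels, Bovier and Kurkova [11] established Ruelle's cascades.

### 2.3. Integer bond energies

For $M=1$, the asymptotic law of the ground state energy is due to Bramson, Ding and Zeitouni [12], and under weaker assumptions to Chataignier and Luo [13]. Its oscillations were observed numerically in [2].

Sasaki and Martin [14] found numerically that the overlap distribution remains non-trivial at zero temperature. They also predicted that energy laws varying with the depth would produce continuous RSB at zero temperature. Theorems 2 and 3 prove these statements in the limits specified there.

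## 3. The general framework of a layered tree

### 3.1. A single layer

Fix an admissible law $\pi$, and let $b,v$ solve (4). For $u:\mathbb Z\to[0,1]$, the recursion of [5] is

$$(Tu)(x)=1-\Big(1-\sum_\epsilon\pi(\epsilon)u(x-\epsilon)\Big)^K. \tag{6}$$

If each vertex $\alpha$ of generation $N$ is marked independently with probability $u(x-E_\alpha)$, then $T^Nu(x)$ is the probability of at least one mark.

By a *class* we mean a set $\{u:\ u(x)\le C_0e^{b'x}\text{ for all }x\}$ with fixed $C_0$ and $b'>b$. We write $|\alpha|$ for the generation of $\alpha$, and put $V_\alpha=E_\alpha-v|\alpha|$. The derivative martingale $\sum_{|\alpha|=N}V_\alpha e^{-bV_\alpha}$ converges almost surely to a limit $D\in(0,\infty)$ [15,16].

**Proposition.** *There is a constant $\gamma>0$ with the following properties.*

*(a) The limit*

$$\mathcal C[u]=\gamma\lim_{N\to\infty}\sum_{x\in\mathbb Z}(vN-x)_+\,e^{b(vN-x)}\,T^Nu(x) \tag{7}$$

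*exists uniformly on each class, and is continuous there for pointwise convergence. Moreover $\mathcal C[u]>0$ unless $u=0$, and $\mathcal C[u(\cdot+1)]=e^b\,\mathcal C[u]$.*

*Now let $u_N\to u$ pointwise within a class. Let $vN+\frac3{2b}\log N=a+\theta+o(1)$ with $a\in\mathbb Z$, and put $m=\lfloor N^{2/5}\rfloor$.*

*(b) For each $x\in\mathbb Z$, the numbers $\xi_\alpha=T^{N-m}u_N(a+x-E_\alpha)$, $|\alpha|=m$, satisfy $\max\xi_\alpha\to0$ and $\sum\xi_\alpha\to e^{b(x-\theta)}\mathcal C[u]D$ in probability. Consequently*

$$T^Nu_N(a+x)\to1-\big\langle\exp\big(-e^{b(x-\theta)}\mathcal C[u]D\big)\big\rangle .$$

*(c) For large $N$, one has $T^Nu_N(a+x)\le C(1+|x|)e^{bx}$, with $C$ independent of $N$ and $x$.*

*(d) Fix $x$ and mark generation $N$ with probabilities $u_N(a+x-E_\alpha)$. The probability that some vertex with $m\le|\alpha|\le N-m$ has two children with marked descendants tends to $0$.*

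The proof is in Appendix A. When $u$ is a step function, the constant (7) and the limit of $T^Nu$ are those of [12,13].

### 3.2. The effective density of valleys

A Bernstein function has the form $c_0+c_1t+\int(1-e^{-tz})\nu(dz)$, with $c_0,c_1\ge0$ and $\nu\ge0$. These functions are stable under composition and under finite pointwise limits, and such limits can be differentiated [17].

Let $T_j,\mathcal C_j,D_j$ refer to the law $\pi_j$, and set $D_{M+1}=1$. Define

$$U_{j,\lambda}(x)=1-\big\langle\exp(-\lambda e^{\beta_jx}D_j)\big\rangle,\qquad F_j(\lambda)=\mathcal C_j[U_{j+1,\lambda}]. \tag{8}$$

The function $U_{j+1,\lambda}$ belongs to a class of layer $j$. This is obvious for $j=M$. For $j<M$, parts (b) and (c), applied to a step function in layer $j+1$, prove it for one $\lambda>0$. Shifts and monotonicity give every $\lambda$.

Each $T_j^NU_{j+1,\lambda}(x)$ has the form $1-\langle e^{-\lambda X}\rangle$ with $X>0$. So $F_j$ is a positive Bernstein function by (7), and part (a) gives

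$$F_j(e^{\beta_{j+1}}\lambda)=e^{\beta_j}F_j(\lambda). \tag{9}$$

Only $F_M$ depends on the temperature. With $\tilde F_j=e^{-\beta_j\theta_j}F_j$, put

$$\psi_j=\tilde F_j\circ\dots\circ\tilde F_M,\qquad L_j(\lambda)=\big\langle\exp\big(-D_1\,\tilde F_1\circ\dots\circ\tilde F_{j-1}(\lambda)\big)\big\rangle . \tag{10}$$

Composition of Bernstein functions is the way Bertoin and Le Gall [18] describe Ruelle's cascades, where all the functions are powers. Log-periodic corrections to powers are familiar from lattice smoothing transforms [19].

The function $L_j$ is completely monotone and decreases from $1$ to $0$. Hence $L_j(\lambda)=\langle e^{-\lambda\mathcal A_j}\rangle$ for a random variable $\mathcal A_j\in(0,\infty)$.

By (9), $\psi_j(e^\beta t)=e^{\beta_j}\psi_j(t)$. This excludes constant and linear terms, so that

$$\psi_j(t)=\int(1-e^{-tz})\,\nu_j(dz),\qquad \nu_j(e^{-\beta}I)=e^{\beta_j}\nu_j(I) \tag{11}$$

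for every interval $I$. For a given layer $j$, define

$$\mu_p=\frac{\beta_j+2\pi ip}{\beta},\qquad B_p=\frac1\beta\int_{[1,e^\beta)}z^{\mu_p}\,\nu_j(dz),\qquad p\in\mathbb Z. \tag{12}$$

### 3.3. The overlaps

Given $\mathcal A_j$, let $(z_\alpha)$ be a Poisson process of intensity $\mathcal A_j\nu_j$, and put $\mathcal Z=\sum z_\alpha$. In the variable $E=-\beta^{-1}\log z$, this is a Poisson REM whose density is the Fourier series $\beta\mathcal A_j\sum_pB_pe^{(\beta_j+2\pi ip)E}$.

**Theorem 1.** *Let $Q$ lie in layer $j$, and take the thermodynamic limit with phases $\theta$. Then $\hat Z=e^{\beta(a_1+\dots+a_M)}Z$ and the $Y_{k_1,\dots,k_r}(Q)$ converge jointly in law to $\mathcal Z$ and to the sums (1) built from $w_\alpha=z_\alpha/\mathcal Z$.*

*Put $k=k_1+\dots+k_r$ and $s_l=\mu_{p_1}+\dots+\mu_{p_l}$. For every $n\le0$,*

$$\frac{\langle Y_{k_1,\dots,k_r}Z^n\rangle}{\langle Z^n\rangle}\ \longrightarrow\sum_{p_1,\dots,p_r}W_{p_1,\dots,p_r}\,\frac{\Gamma(1-n)}{\Gamma(k-n)}\prod_{l=1}^{r-1}(s_l-n)\prod_{l=1}^r\frac{\Gamma(k_l-\mu_{p_l})}{\Gamma(1-\mu_{p_l})}, \tag{13}$$

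*where*

$$W_{p_1,\dots,p_r}=\frac{\prod_{l\le r}B_{p_l}\Gamma(1-\mu_{p_l})}{\prod_{l<r}(s_l-n)}\ \frac{\Gamma(s_r-n)}{\Gamma(1-n)}\ \frac{\langle\mathcal A_j^r\,\mathcal Z^{\,n-s_r}\rangle}{\langle\mathcal Z^n\rangle}. \tag{14}$$

*The sums converge absolutely, and the weights (14) add up to $1$.*

For $r=1,2$ and a deterministic amplitude, these have the form of equations (45)–(49) of [1].

*Proof.* Appendix B proves the convergence in law and shows that all the negative moments of $\hat Z$ stay bounded. It remains to compute the averages in the limiting model.

Put $\Phi_k(t)=\int z^ke^{-tz}\nu_j(dz)=|\psi_j^{(k)}(t)|$. Write $\mathcal Z^{n-k}$ as a Gamma integral and apply the Mecke formula, as in [1,20]. This gives

$$\langle Y_{k_1,\dots,k_r}\mathcal Z^n\rangle=\frac1{\Gamma(k-n)}\int_0^\infty t^{k-n-1}\prod_l\Phi_{k_l}(t)\,\big\langle\mathcal A_j^re^{-\mathcal A_j\psi_j(t)}\big\rangle\,dt. \tag{15}$$

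By (11), $t^{k-\mu_0}\Phi_k(t)$ is a continuous periodic function of $\log t$. The measure $z^{\mu_p}\nu_j(dz)$ is invariant under $z\mapsto e^\beta z$. Unfolding the integral for each Fourier coefficient therefore gives

$$\Phi_k(t)=\sum_pB_p\,\Gamma(k-\mu_p)\,t^{\mu_p-k}. \tag{16}$$

This series converges absolutely, since $|B_p|\le B_0$ and $\Gamma$ decays exponentially on vertical lines.

Insert (16) in (15), and use $\int t^{s-1}\langle\mathcal A_j^re^{-t\mathcal Z}\rangle dt=\Gamma(s)\langle\mathcal A_j^r\mathcal Z^{-s}\rangle$. This is (13). To justify the exchange of sums and integrals, note that $\psi_j(t)/t^{\mu_0}$ is bounded above and below. Given $\mathcal A_j$, each integral is thus bounded by a multiple of $\mathcal A_j^{n/\mu_0}$. That quantity is comparable to $\langle\mathcal Z^n\mid\mathcal A_j\rangle$, which has a finite mean.

Finally, $\langle\mathcal Ze^{-t\mathcal Z}\mid\mathcal A_j\rangle=\mathcal A_j\Phi_1(t)e^{-\mathcal A_j\psi_j(t)}$. Integrating against $t^s$, for $\operatorname{Re}s\ge0$, yields

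$$\Gamma(1+s)\langle\mathcal Z^{-s}\mid\mathcal A_j\rangle=\mathcal A_j\sum_pB_p\Gamma(1-\mu_p)\Gamma(s+\mu_p)\langle\mathcal Z^{-s-\mu_p}\mid\mathcal A_j\rangle .$$

The choice $s=s_{r-1}-n$ gives $\sum_{p_r}W_{p_1,\dots,p_r}=W_{p_1,\dots,p_{r-1}}$. The choice $s=-n$ gives $\sum_pW_p=1$. ∎

## 4. The Parisi function and its consequences

Theorem 1 leaves open the possibility that $B_p=0$ for all $p\ne0$. We now exclude this at low temperature.

### 4.1. The deviations from the Parisi law

Let $X_j$ be the limit of $1-\langle Y_2(Q)\rangle$ for $Q$ in layer $j$. It is the probability that two replicas have an overlap at most $Q$. Define

$$f_j(y)=\frac1{\beta_j}\log F_j(e^{\beta_{j+1}y}),\qquad \kappa_j=\int_0^1f_j'(y)^2\,dy. \tag{17}$$

By (9), $f_j(y+1)=f_j(y)+1$. Hence $\kappa_j\ge1$, with equality exactly when $F_j$ is a pure power.

In this section, the positive constants $c,C,\beta_*$ depend only on $K$, on $\pi_M$ and on a positive lower bound for $\beta_1$. They do not depend on $M$, $\beta$ or $\theta$. The sign $\asymp$ means that the ratio of the two sides lies between two such constants.

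**Theorem 2.**

*(a) One has $c\beta\le\kappa_M\le\beta/\beta_M$, and*

$$\overline{X_j}=\frac{\beta_j}{\beta}\,\kappa_j\kappa_{j+1}\cdots\kappa_M. \tag{18}$$

*(b) For all phases, $X_1\ge c$, and $X_{j+1}-X_j\asymp\beta_{j+1}-\beta_j$ for $j<M$.*

*(c) Let $\beta>\beta_*$. For all phases and in every layer, the limiting law of $(Y_2,Y_3,\dots)$ is singular with respect to every Parisi law.*

*(d) Fix the energy laws, the layer and the phases. As $\beta\to\infty$, the limiting law of $Y_2$ converges to a law carried by the rationals, with an atom at $1/l$ for every integer $l\geq1$. For $\beta$ large enough, no average of (2) over a probability law on $\mu\in[0,1]$ reproduces all the limits of the $\langle Y_k\rangle$.*

For $M=1$, the probability of zero overlap thus stays bounded away from $0$ as $\beta\to\infty$. The Derrida–Spohn value $\beta_1/\beta$ fails at low temperature, even after the oscillations are averaged.

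### 4.2. The average over the phases

*Proof of (a).* Put $h_j(y)=\beta_j^{-1}\log\psi_j(e^{\beta y})$. Then $h_j=f_j\circ h_{j+1}-\theta_j$, where $h_{M+1}(y)=y$. Also put

$$R_r(y)=\sum_{l\in\mathbb Z}\big\langle(\mathcal A_je^{\beta_j(y+l)})^r\exp(-\mathcal A_je^{\beta_j(y+l)})\big\rangle .$$

This function is periodic, with mean $\Gamma(r)/\beta_j$. Moreover $R_1\asymp R_2\asymp1$, as one sees for each fixed value of $\mathcal A_j$.

Take $n=0$ in (15) and sum over the periods of $\log t$:

$$\langle Y_{k_1,\dots,k_r}\rangle=\frac1{\Gamma(k)}\int_1^{e^\beta}t^{k-1}\prod_l\frac{\Phi_{k_l}(t)}{\psi_j(t)}\ R_r\Big(\frac{\log\psi_j(t)}{\beta_j}\Big)\,dt. \tag{19}$$

The phase $\theta_j$ enters only as a shift of the argument of $R_r$. Therefore

$$\overline{\langle Y_{k_1,\dots,k_r}\rangle}=\frac{\Gamma(r)}{\beta_j\Gamma(k)}\ \overline{\int_1^{e^\beta}t^{k-1}\prod_l\frac{\Phi_{k_l}(t)}{\psi_j(t)}\,dt}. \tag{20}$$

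Since $X_j=\langle Y_{1,1}\rangle$, this gives $\overline{X_j}=(\beta_j/\beta)\,\overline{\int_0^1h_j'^2}$.

Now $h_j'=f_j'(h_{j+1})\,h_{j+1}'$. For $j<M$, the phase $\theta_{j+1}$ shifts $h_{j+1}$ without changing its derivative. Averaging over it replaces $f_j'(h_{j+1})^2$ by $\kappa_j$. Iterating proves (18).

Concavity of $F_M$ gives $0\le f_M'\le\beta/\beta_M$, hence the upper bound on $\kappa_M$. For the lower bound, let $\beta\to\infty$ at fixed $t$. The function $1-\exp(-te^{\beta x})$ stays in a class and converges pointwise. By part (a) of the Proposition,

$$F_M(t)\to F_\infty(t):=\mathcal C_M\big[\mathbf 1_{x>0}+(1-e^{-t})\mathbf 1_{x=0}\big],\qquad F_\infty(\infty)=e^{\beta_M}F_\infty(0^+)>0. \tag{21}$$

So there is a $\tau>0$ such that $f_M(\tau/\beta)-f_M(-\tau/\beta)\ge1/2$ for all large $\beta$. The Cauchy–Schwarz inequality then gives $\kappa_M\ge\beta/(8\tau)$. For bounded $\beta$, use $\kappa_M\ge1$. ∎

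### 4.3. Bounds valid for all phases

*Proof of (b).* Let $j<M$ and $\delta=\beta_{j+1}-\beta_j$. By (9), $F_j(\lambda)=\int(1-e^{-\lambda z})\nu(dz)$, where for each $\lambda$ the set

$$\{z:\ e^{l\beta_{j+1}}\le\lambda z<e^{(l+1)\beta_{j+1}}\}$$

has mass $m_\lambda e^{-l\beta_j}$ for some $m_\lambda>0$.

The integrands of $F_j$ and $\lambda F_j'$ vanish linearly as $\lambda z\to0$. Those of $-\lambda^2F_j''$ and $F_j-\lambda F_j'$ vanish quadratically. All four are positive and bounded. Summing over $l$ gives

$$F_j\asymp\lambda F_j'\asymp m_\lambda/\delta,\qquad -\lambda^2F_j''\asymp F_j-\lambda F_j'\asymp m_\lambda .$$

Since $f_j'=(\beta_{j+1}/\beta_j)\,\lambda F_j'/F_j$, we obtain

$$-\lambda^2F_j''/F_j\asymp\beta_{j+1}-\beta_j,\qquad |\log f_j'|\le C(\beta_{j+1}-\beta_j). \tag{22}$$

The sum of the increments $\beta_{j+1}-\beta_j$ over $j<M$ is at most $\beta_M$. Hence $h_j'\asymp f_M'$ for every $j\le M$, and by (a),

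$$\int_0^1h_j'^2\asymp\kappa_M\asymp\beta . \tag{23}$$

With (19), this gives $X_j\asymp1$.

By (15), $X_j=\int t\,\psi_j'^2L_j''(\psi_j)\,dt$. Use $L_{j+1}=L_j\circ\tilde F_j$ and $\psi_j=\tilde F_j\circ\psi_{j+1}$. The chain rule gives

$$X_{j+1}-X_j=\int_0^\infty\Big(\frac{t\psi_{j+1}'}{\psi_{j+1}}\Big)^2\,\Big[\frac{-\lambda^2F_j''}{F_j}\Big]_{\lambda=\psi_{j+1}}\big(-\psi_jL_j'(\psi_j)\big)\,\frac{dt}t .$$

The first two factors are periodic in $\log t$. Summed over the periods, the third becomes $R_1\asymp1$. Now (22) and (23) give the result. ∎

*Proof of (c).* By (23), $\int_0^1h_j'^2>1$ for $\beta>\beta_*$, so $\psi_j$ is not a pure power. Thus $z^{\mu_0}\nu_j([z,\infty))$ is a non-constant periodic function of $\log z$, bounded between positive constants.

Let $\mathcal N(\varepsilon)$ be the number of weights $w_\alpha\ge\varepsilon$. By the strong law for Poisson processes, almost surely

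$$\mathcal N(\varepsilon)\sim\mathcal A_j\,\nu_j([\varepsilon\mathcal Z,\infty))\qquad(\varepsilon\to0).$$

So there is no $\mu$ for which $\varepsilon^\mu\mathcal N(\varepsilon)$ has a limit in $(0,\infty)$. Under the Parisi law of parameter $\mu$, the same argument shows that this limit exists almost surely. The sequence $(Y_k)$ determines the ranked weights, so the two laws are singular. ∎

### 4.4. The zero temperature limit

*Proof of (d).* Consider the functions $c_0+\sum_{l\ge1}c_l(1-e^{-lt})$ with nonnegative summable coefficients. This family is stable under bounded pointwise limits. It is also stable under composition on the left with a Bernstein function, because it is stable under $g\mapsto1-e^{-zg}$ for $z>0$. By the marking interpretation of (6) and by (7), it contains $F_\infty$.

It follows from (9) and (21) that, as $\beta\to\infty$,

$$\psi_j(t)\to c_0+\sum_{l\ge1}c_l(1-e^{-lt}),\qquad c_0>0,\qquad c_0+\sum_{l\ge1}c_l=e^{\beta_j}c_0 .$$

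Polynomials in $e^{-z}$ are dense in $C[0,\infty]$. So $(1-e^{-z})\nu_j(dz)$ converges weakly on $[0,\infty]$ to $c_0\delta_\infty+\sum_l(1-e^{-l})c_l\delta_l$. In particular,

$$\int_{(0,1/2)}z\,\nu_j(dz)\to0,\qquad \nu_j([1/2,\infty))\to e^{\beta_j}c_0 .$$

Put $I=[1/2,e^\beta/2)$. By (11), $\nu_j(I)=(1-e^{-\beta_j})\nu_j([1/2,\infty))\to\sum_{l\ge1}c_l$. Hence $\nu_j|_I$ converges weakly to $\sum_{l\geq1}c_l\delta_l$.

Split the Poisson process into the levels $e^{-\beta E}I$, $E\in\mathbb Z$. Up to the factor $e^{-\beta E}$, level $E$ is a Poisson process of intensity $\mathcal A_je^{\beta_jE}\nu_j|_I$. The law of $\mathcal A_j$ does not depend on $\beta$, so the lowest occupied level is tight. On the scale of level $E$, all the higher levels together have conditional mean $\mathcal A_je^{\beta_jE}\int_{(0,1/2)}z\,\nu_j(dz)$, which tends to $0$.

The weights therefore converge in law to $d_i/(d_1+\dots+d_P)$, $1\le i\le P$. Here the $d_i$ are independent positive integers with law proportional to $(c_l)_{l\geq1}$, and $P$ is the occupation of the lowest occupied level. The variable $P$ is independent of the $d_i$ and takes every positive integer value with positive probability. This proves the first assertion.

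The weight of the valley containing a given replica has $(k-1)$-th moment $\langle Y_k\rangle$. Its limiting law has an atom at $1/2$. On the other hand, (2) is the $(k-1)$-th moment of the density

$$\pi^{-1}\sin(\pi\mu)\,w^{-\mu}(1-w)^{\mu-1},$$

or of a point mass at $1$ or $0$ when $\mu=0$ or $1$. These densities are bounded near $w=1/2$ uniformly in $\mu$. Their mixtures cannot approach a law with an atom there. ∎

## 5. The case of a continuum of layers

Let $b:[0,1]\to(0,\infty)$ be continuous and strictly increasing, and let $\beta>b(1)$. For each $M$, choose admissible laws with $\beta_j=b(j/M)$, keeping the last law $\pi_M$ fixed. Then $F=F_M$ and $\kappa=\kappa_M$ do not depend on $M$.

Such families exist. For $K=2$, give a bond energy $0$ with probability $\varrho<1/2$ and energy $1$ otherwise. The solution $\beta_j$ of (4) is continuous in $\varrho$ and diverges as $\varrho\uparrow1/2$, so it takes all large values.

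We take the thermodynamic limit first and $M\to\infty$ afterwards. To $Q\in(0,1)$ we associate the limits of Theorem 1 in the layer $j=\lceil MQ\rceil$.

**Theorem 3.**

*(a) Choose the phases arbitrarily for each $M$. Every limit point $X(Q)$ of $X_{\lceil MQ\rceil}$ satisfies*

$$X(Q)\ge c,\qquad c\le\frac{X(Q')-X(Q)}{b(Q')-b(Q)}\le C\qquad(0<Q<Q'<1), \tag{24}$$

*with $c,C>0$ independent of $\beta$. The averaged overlap distribution thus has support $[0,1]$ and no atom in $(0,1)$. The same holds for its limit points as $\beta\to\infty$.*

*(b) Put $\psi_Q(t)=F(t)^{b(Q)/b(1)}$. As $M\to\infty$,*

$$\overline{\langle Y_{k_1,\dots,k_r}(Q)\rangle}\ \longrightarrow\ \frac{\Gamma(r)}{b(Q)\,\Gamma(k)}\int_1^{e^\beta}t^{k-1}\prod_{l=1}^r\frac{|\psi_Q^{(k_l)}(t)|}{\psi_Q(t)}\,dt. \tag{25}$$

*In particular, the phase-averaged Parisi function tends to $\kappa\,b(Q)/\beta$.*

*(c) The right side of (25) has the form (13) with $n=0$ and block sizes $(b(Q)+2\pi ip)/\beta$. Whenever $\kappa>1$, and so for all large $\beta$, the corresponding law is singular with respect to every Parisi law, for every $Q\in(0,1)$.*

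*Proof.* Part (a) follows by summing the bounds of Theorem 2(b), whose constants do not depend on $M$ or $\beta$.

For (b), fix $y$ and put $\Delta_j=h_j(y)-h_j(0)$. This depends only on $\theta_{j+1},\dots,\theta_M$, and $\Delta_M=f_M(y)-f_M(0)$. The function $\omega_j(y)=f_j(y)-y$ is periodic. For $j<M$, its oscillation is at most $C(\beta_{j+1}-\beta_j)$ by (22), and

$$\Delta_j-\Delta_{j+1}=\omega_j(h_{j+1}(y))-\omega_j(h_{j+1}(0)).$$

The average of this difference over $\theta_{j+1}$ vanishes when the later phases are fixed. These differences are therefore martingale increments, and

$$\overline{(\Delta_j-\Delta_M)^2}\le C\sum_{l<M}(\beta_{l+1}-\beta_l)^2\longrightarrow0 .$$

Since $\psi_j(e^{\beta y})/\psi_j(1)=e^{\beta_j\Delta_j}$, we get $\psi_j(t)/\psi_j(1)\to\psi_Q(t)/\psi_Q(1)$ in probability, for each $t$.

Every subsequence has a further subsequence along which this holds almost surely for all rational $t$. By monotonicity it then holds for all $t$. These are Bernstein functions, so their derivatives converge too. Finally, $t^k\Phi_k\le k!\,\psi_j$, because $s^ke^{-s}\le k!\,(1-e^{-s})$. Dominated convergence in (20) gives (25). The case $k_1=k_2=1$, $r=2$ gives $\kappa b(Q)/\beta$.

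For (c), note that $\psi_Q$ is a Bernstein function with $\psi_Q(e^\beta t)=e^{b(Q)}\psi_Q(t)$. Take the Poisson REM with exponent $\psi_Q$ and amplitude $e^{b(Q)\vartheta}$, with $\vartheta$ uniform on $[0,1]$. For this model $R_r$ is constant, so (19) equals the right side of (25). The computation of Section 3.3 then gives (13). The function $\psi_Q$ is a pure power only if $\kappa=1$, so the proof of Theorem 2(c) applies. ∎

*Remark.* Replacing $F$ by a pure power in (25) gives back the Parisi formulas with $\mu=b(Q)/\beta$. The proof shows that the small modulations created by the individual layers average out. The modulation created near the leaves is passed on to every level.

## 6. Conclusion

Fluctuating complex block sizes do not require independent energies, nor a finite number of steps of RSB. For polymers on a layered tree with integer energies, they occur at every level at low temperature. In the limit of many layers, the phase-averaged overlap statistics at every threshold are fixed by the profile $b$ and the single function $F$.

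Some questions are left open. We proved $\kappa_M>1$ only for large $\beta$, and we have not excluded $\kappa_M=1$ at intermediate temperatures. We took $M\to\infty$ after the depth, so laws which change at every generation are not covered. We have also not treated partially frozen phases, or the diluted models and the perceptron mentioned in [1].

## Appendix A: Proof of the Proposition

We match the solution with a linear one at an intermediate distance from the front. This strategy is due to Nolen, Roquejoffre and Ryzhik [21]; see [22] for continuous-time lattice equations. In this appendix, $n$ counts generations and all constants are uniform on a class.

### A.1. Standard facts

Let $S_n$ be the random walk whose steps equal $\epsilon-v$ with probability $K\pi(\epsilon)e^{-b(\epsilon-v)}$. By (4) it is centred. Let $\sigma^2$ be the variance of a step, put $\underline S_n=\min_{i\le n}S_i$, and set $\gamma=\sqrt{2/\pi}\,\sigma^{-3}$.

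We use the following facts, which hold for lattice walks; see [16] for (i)–(iii) and [23, Ch. VII] for (iv).

(i) The average of $\sum_{|\alpha|=n}e^{-bV_\alpha}g(\text{path to }\alpha)$ equals $\mathbb Eg(S_1,\dots,S_n)$ for $g\ge0$. The probability that some vertex has $V_\alpha\le-\Lambda$ is at most $e^{-b\Lambda}$.

(ii) For $\Lambda\ge0$,

$$\mathbb P(\underline S_n\ge-\Lambda)\le C(1+\Lambda)n^{-1/2},$$
$$\mathbb P(\underline S_n\ge-\Lambda,\ S_n=z)\le C(1+\Lambda)\big(1+(\Lambda+z)_+\big)n^{-3/2}.$$

(iii) $\min_{|\alpha|=n}V_\alpha\to\infty$ almost surely.

(iv) Let $\varphi$ be the standard Gaussian density. For some constant $c_3$, uniformly in $x\in-vn+\mathbb Z$,

$$\mathbb P(S_n=x)=\frac{1}{\sigma\sqrt n}\varphi\Big(\frac x{\sigma\sqrt n}\Big)+\frac{c_3}n\varphi'''\Big(\frac x{\sigma\sqrt n}\Big)+O(n^{-3/2}).$$

### A.2. An almost conserved quantity: proof of (a)

For $y\in vn+\mathbb Z$, put $w_n(y)=e^{by}\,T^nu(vn-y)$. Then $w_n(y)\le e^{by}$, and $w_0(y)\le Ce^{-c|y|}$.

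Use the marking interpretation with the barrier $\Lambda=y_++\frac3{2b}\log2n$. Either some vertex crosses the barrier, or a marked vertex has a path which stays above it. By (i) and (ii),

$$w_n(y)\le e^{b(y-\Lambda)}+\mathbb E\big[w_0(y+S_n);\,\underline S_n\ge-\Lambda\big]\le Cn^{-3/2}(y_++\log2n)(y_-+\log2n). \tag{A1}$$

Use the bound $e^{by}$ for $y\le-\frac3{2b}\log2n$, and (A1) otherwise. This gives

$$\sum_y(1+|y|)\,e^{-by}w_n(y)^2\le C\eta_n,\qquad \eta_n=n^{-3/2}\log^52n. \tag{A2}$$

For $s\in[0,1]$, the number $s'=1-(1-s)^K$ satisfies $s\le s'\le Ks$ and $Ks-s'\le K^2s^2$. So (6) becomes

$$w_n(y)=\mathbb E\,w_{n-1}(y+S_1)-g_n(y),\qquad 0\le g_n(y)\le K^2e^{-by}w_n(y)^2. \tag{A3}$$

In particular $w_n(y)\le\mathbb Ew_0(y+S_n)$, so $w_n$ has exponential tails.

Put $I_n=\sum_yy\,w_n(y)$. The walk is centred, so $I_n-I_{n-1}=-\sum_yy\,g_n(y)=O(\eta_n)$. Hence $I_n$ converges uniformly on the class.

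Moreover, uniformly on the class,

$$\sum_yw_n(y)\to0,\qquad \sum_{y<0}|y|\,w_n(y)\to0. \tag{A4}$$

For $y<0$, use $w_n\le e^{by}$ and (A1) as before. For $0\le y\le n^{3/5}$, use (A1). For $y>n^{3/5}$, use $w_n(y)\le\mathbb Ew_0(y+S_n)$ and Chebyshev's inequality.

Thus (7) exists and equals $\gamma\lim I_n$. It is continuous, as a uniform limit of continuous functions of $u$. Replacing $u$ by $u(\cdot+1)$ replaces $w_n(y)$ by $e^bw_n(y-1)$, so (A4) gives the shift property.

To prove positivity, write (A3) as $w_n(y)=\rho_n(y)\,\mathbb Ew_{n-1}(y+S_1)$. For $y>0$, the inequalities above and (A1) give

$$\rho_n(y)\ge\max\big(1/K,\ 1-Cn^{-3/2}\log^22n\big).$$

The product of these bounds over $n$ is some $c>0$. Keeping only the positive paths, we get

$$\sum_{y>0}y\,w_n(y)\ge c\sum_{z>0}w_0(z)\,\mathbb E\big[z-S_n;\ z-S_i>0\text{ for all }i\le n\big]\ge c\sum_{z>0}z\,w_0(z),$$

where the last step is optional stopping. So $\mathcal C[u]>0$ if $u(x)>0$ for some $x<0$. By the shift property, this holds for every $u\neq0$.

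### A.3. The leading edge

We show that, for large $n$,

$$n^{3/2}w_n(y)\le C(y_++n^{1/8})\quad\text{for all }y, \tag{A5}$$

$$n^{3/2}w_n(y)=(\mathcal C[u]+o(1))\,y\quad\text{uniformly for }n^{1/10}\le y\le n^{9/20}. \tag{A6}$$

For $y<n^{1/10}$, (A5) follows from (A1) and $w_n\le e^{by}$. Now let $y\ge n^{1/10}$. Take the image point $y^*\in vn+\mathbb Z$ with $0\le y+y^*<1$, and put

$$G_i(z)=\mathbb P(y+S_i=z)-\mathbb P(y^*+S_i=z).$$

Iterating (A3) down to a time $J$ gives

$$w_n(y)-w_n(y^*)=\sum_zG_{n-J}(z)w_J(z)-\sum_{i=J+1}^n\sum_zG_{n-i}(z)g_i(z). \tag{A7}$$

The image term is negligible, since $w_n(y^*)\le Ce^{-by}$.

For $i\ge1$, set $\zeta=(2z-y-y^*)/(2\sigma\sqrt i)$ and $\upsilon=(y-y^*)/(2\sigma\sqrt i)$. Since $\varphi'''$ is Lipschitz, (iv) gives

$$G_i(z)=\frac{\varphi(\zeta-\upsilon)-\varphi(\zeta+\upsilon)}{\sigma\sqrt i}+O(y\,i^{-3/2}).$$

The numerator equals $-\int_0^\zeta\int_{-\upsilon}^{\upsilon}\varphi''(s+s')\,ds'\,ds$. The function $\varphi''$ is bounded and Lipschitz, and $\varphi''(0)=-(2\pi)^{-1/2}$. Hence

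$$|G_i(z)|\le C(1+|z|)\min\big((1+i)^{-1/2},\ y(1+i)^{-3/2}\big), \tag{A8}$$

$$G_i(z)=\frac{y}{i^{3/2}}\Big[\gamma z+O(1)+O\Big(\frac{|z|}y+\frac{(1+|z|)(|z|+y)}{\sqrt i}\Big)\Big]. \tag{A9}$$

The bound (A8) also holds for $i=0$.

By (A2), (A3) and (A8), the terms of (A7) with $J<i\le n/2$ contribute at most $Cyn^{-3/2}\sum_{i>J}\eta_i$. The terms with $i>n/2$ contribute at most $C\eta_n\sqrt y=o(yn^{-3/2})$. Taking $J=0$ proves (A5).

For fixed $J$ and $y\le n^{9/20}$, (A9) shows that the first sum in (A7) equals

$$yn^{-3/2}\Big(\gamma I_J+O\Big(\sum_zw_J(z)\Big)+o(1)\Big),$$

where the constant in the $O$ does not depend on $J$. Let $n\to\infty$, then $J\to\infty$, and use (A4). This proves (A6).

### A.4. Proof of (b), (c) and (d)

Build $w_n$ from $u_N$. Put $\theta_N=vN+\frac3{2b}\log N-a$ and

$$y_\alpha=V_\alpha-\tfrac3{2b}\log N+\theta_N-x.$$

For $|\alpha|=m$ one has exactly

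$$\xi_\alpha=e^{b(x-\theta_N)}e^{-bV_\alpha}N^{3/2}w_{N-m}(y_\alpha). \tag{A10}$$

(b) By (iii), with probability tending to one, $0<V_\alpha\le Cm$ for all $|\alpha|=m$. Then (A5) and (A6) give

$$N^{3/2}w_{N-m}(y_\alpha)=(\mathcal C[u]+o(1))V_\alpha+O(N^{1/8}).$$

By (i) and (ii), $\sum_{|\alpha|=m}e^{-bV_\alpha}$ is $O(m^{-1/2})$ in probability. Since $N^{1/8}m^{-1/2}\to0$, the error terms have a negligible sum. The convergence of the derivative martingale gives the limit of $\sum\xi_\alpha$, and (iii) gives $\max\xi_\alpha\to0$. Finally, $T^Nu_N(a+x)=1-\langle\prod(1-\xi_\alpha)\rangle$.

(c) It suffices to treat $x<0$. Take $\Lambda=|x|$. By (i), (A5) and (A10),

$$T^Nu_N(a+x)\le e^{bx}+Ce^{bx}\,\mathbb E\big[S_m+2\Lambda+N^{1/8};\ \underline S_m\ge-\Lambda\big].$$

The steps are bounded, so optional stopping gives $\mathbb E[S_m+\Lambda;\ \underline S_m\ge-\Lambda]\le\Lambda+C$. Together with (ii), this bounds the expectation by $C(1+\Lambda)$.

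(d) Let $|\alpha|=N-i$. Given $E_\alpha$, the probability that two children of $\alpha$ have marked descendants is at most $K^2e^{-2by_\alpha}w_i(y_\alpha)^2$.

Fix $\Lambda$. By (i), (ii) and (A2), the mean number of such vertices whose path stays above $-\Lambda$ is at most

$$C_{\Lambda,x}\,N^{3/2}(N-i)^{-3/2}\,\eta_i\log N .$$

The sum over $m\le i\le N-m$ is $O(m^{-1/2}\log^6N)$, which tends to $0$. The barrier is crossed with probability at most $e^{-b\Lambda}$, and $\Lambda$ is arbitrary. ∎

## Appendix B: Convergence of the valley weights

### B.1. Going up the layers

Let $\hat Z_j$ be the partition function of a subtree rooted at the top of layer $j$, multiplied by $e^{\beta(a_j+\dots+a_M)}$. Put $\hat Z_{M+1}=1$ and

$$u_j^t(x)=1-\langle\exp(-te^{\beta x}\hat Z_j)\rangle .$$

Then $u_j^t(x)=T_j^{N_j}u_{j+1}^t(a_j+x)$.

Since $\beta_j>\beta_{j-1}$, part (c) of the Proposition places the output of each layer in a class of the layer above. Part (b) then gives, by induction, $u_j^t\to U_{j,\psi_j(t)}$ pointwise. The same induction proves the following statement.

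(∗) Let $u_N:\mathbb Z\to[0,1]$ satisfy $u_N\le Cu_j^t$ and $u_N\to U_{j,\lambda}$ pointwise, with $\lambda\ge0$. Mark each vertex $\alpha$ at the top of layer $j$ independently, with probability $u_N(a_1+\dots+a_{j-1}-E_\alpha)$. Then the probability of no mark tends to $L_j(\lambda)$.

### B.2. The Poisson limit

Call *early valleys* the subtrees rooted at generation $m=\lfloor N_j^{2/5}\rfloor$ of layer $j$. Fix $t_1,\dots,t_d\ge0$ and put $\chi(z)=1-\exp(-\sum_lt_lz^l)$.

The ratio $\chi(z)/(1-e^{-z})$ is continuous on $[0,\infty]$, so it is a uniform limit of polynomials in $e^{-z}$. For each $\varepsilon>0$ there is therefore a finite sum such that

$$\Big|\chi(z)-\sum_{l\ge1}c_l(1-e^{-lz})\Big|\le\varepsilon(1-e^{-z}). \tag{B1}$$

Consider one subtree rooted at the top of layer $j$. Let $z_\alpha$ be the contributions of its early valleys to $e^{\beta x}\hat Z_j$. Given the first $m$ generations of the subtree, they are independent. The conditional mean of $1-e^{-tz_\alpha}$ is the number $\xi_\alpha$ of part (b), for $u_N=u_{j+1}^t$.

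By (b) and (B1), the conditional means of the $\chi(z_\alpha)$ have a maximum which tends to $0$. Their sum tends in probability to $e^{\beta_jx}D_j\lambda$, where $\lambda=\int\chi\,d\nu_j$. Hence

$$1-\Big\langle\prod_\alpha(1-\chi(z_\alpha))\Big\rangle\to U_{j,\lambda}(x).$$

The left side is at most $\langle\chi(e^{\beta x}\hat Z_j)\rangle\le Cu_j^1(x)$, so (∗) applies.

Let $P_l$ be the sum of the $l$-th powers of the contributions to $\hat Z$ of all the early valleys of the whole tree. We have shown that

$$\Big\langle\exp\Big(-\sum_lt_lP_l\Big)\Big\rangle\to L_j\Big(\int\chi\,d\nu_j\Big).$$

The right side is the Laplace transform of the power sums of the Poisson process of intensity $\mathcal A_j\nu_j$. For that process, $0<\mathcal Z<\infty$ almost surely. The sums (1) are polynomials in the ratios $P_l/P_1^l$. This proves the convergence in law of Theorem 1 for the early valleys.

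### B.3. From early valleys to valleys

Put on each leaf a Poisson number of marks, with mean $t$ times its contribution to $\hat Z$. Call a subtree rooted at the top of layer $j$ *bad* if the event of part (d) occurs in that layer. As a function of $x$, the probability of being bad tends to $0$ and is at most $u_j^t(x)$. By (∗) with $\lambda=0$, the probability that some subtree is bad tends to $0$.

Given the disorder and the presence of at least two marks, two marks chosen at random are independent Gibbs samples. If they lie in the same early valley but in different $Q$-valleys, then for large sizes their subtree is bad. The probability of fewer than two marks tends to $\langle(1+t\mathcal Z)e^{-t\mathcal Z}\rangle$, which vanishes as $t\to\infty$.

So, with probability tending to one, any fixed number of replicas is grouped in the same way by the two kinds of valleys. The two versions of each sum (1) therefore differ by $o(1)$ in $L^1$.

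### B.4. Negative moments

The convergence in law holds along every sequence with convergent phases. Hence there is a $c>0$ such that $\mathbb P(\hat Z\ge c)\ge1/2$ for all large sizes within given bounded ratios.

For $i\le N_1/2$, apply this to the $K^i$ independent subtrees rooted at generation $i$. The bond energies are bounded, and the centring $a_1$ changes by $O(i)$. Therefore

$$\mathbb P(\hat Z<ce^{-Ci})\le2^{-K^i}.$$

In addition, $\hat Z\ge e^{-CN_1}$ deterministically, because the ratios of the $N_j$ are bounded. These two estimates bound every negative moment of $\hat Z$. The variables $Y_{k_1,\dots,k_r}\hat Z^n$ are thus uniformly integrable for $n\le0$, which completes the proof of Theorem 1. ∎
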